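# Necessary and sufficient conditions for diffusion-map gradient computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the diffusion-map gradient of Almeida Gomez, Silva Neto and Zubelli converges, and how fast. Their theorem concerns a smooth function on a smooth submanifold, whereas we start from an arbitrary Radon measure in Euclidean space. The approximation converges almost everywhere for every Lipschitz function if and only if the measure is a sum of rectifiable measures, possibly of different dimensions. For $0<\gamma<2$, the error is locally uniformly $O(t^\gamma)$ for the coordinate functions if and only if the data lie on a submanifold of Hölder–Zygmund class $1+\gamma$ with a positive density of class $\gamma$. The functions with this rate are then exactly those of class $1+\gamma$. We also characterize the rate $O(t^2)$ and show that only flat data allow a faster one. As applications, we obtain $L^p$ convergence and a sampling algorithm that needs no knowledge of the density.

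**Mathematics Subject Classification:** Primary: 28A75, 41A27; Secondary: 41A40, 49Q15, 62R30.

## 1. Introduction

Optimization and learning methods often need the gradient of a function known only on a cloud of points [16]. Almeida Gomez, Silva Neto and Zubelli [1] compute it with an integral operator $\overline P_t$ taken from diffusion-map theory [8]. Their main theorem states that, for a smooth function $f$ and an interior point $x$ of a smooth submanifold,
$$\overline P_tf(x)=t^2\nabla f(x)+O(t^{4\delta}),\qquad\text{and hence}\qquad \lim_{t\to0}\frac{\overline P_tf(x)}{t^2}=\nabla f(x).\tag{1.1}$$
Here $\delta\in(1/2,1)$ is a cut-off exponent. The definition of the operator involves neither a manifold nor a derivative, and it is applied in [1] to nonsmooth functions. In this article, we replace the hypotheses behind both parts of (1.1) by necessary and sufficient conditions.

Earlier results on such operators give sufficient conditions. For smooth data, Berry and Harlim [5, Theorem 3.1] had obtained the error $O(t^2)$ for $\overline P_tf/t^2$ without the cut-off. Bae and Polonik [3, Theorem 5.2] prove that rate uniformly for the gradient of a related kernel smoother, with $f\in C^3$ and a smooth manifold and density. Boricaud and Buet [6] prove convergence of local covariance matrices on rectifiable sets, with rates under additional regularity. Jones and Lanners [12, Section 4.5.6] leave open the convergence of closely related estimates for data that do not lie on a manifold. Our main contribution is the converse direction: convergence of the operator forces the geometric structure, and the rate determines its exact regularity.

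Our methods come from geometric measure theory and approximation theory. The blow-up argument follows ideas of Marstrand [14] and Preiss [17]. We use the converse of Rademacher's theorem, proved by De Philippis and Rindler [10] building on Alberti and Marchese [2]. Marchese and Merlo [13] characterized the same class of measures by a different property, the Lusin approximation of Lipschitz functions.

The closest inverse results on rates are those of David, Kenig and Toro [9] and Preiss, Tolsa and Toro [18]. From Hölder convergence of density ratios, they deduce $C^{1,\beta}$ regularity of the support, for some $\beta>0$ and outside a singular set. Our hypothesis involves a matrix instead of a scalar, and it leads to an equivalence with the exact exponent and no singular set. One step adapts an iteration of Berens and Lorentz [4].

In Section 2, we define the operator and state Theorems 2.1 and 2.2. Section 3 discusses Lipschitz functions on rough datasets, and Section 4 treats finite samples. The two theorems are proved in Appendices A, B and C.

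## 2. Diffusion-Maps

Let $\mu$ be a nonzero Radon measure on $\mathbb R^n$, representing the dataset, and let $\mathcal M$ be its support. Balls are closed, and $\mathcal H^k$ is the Hausdorff measure. Fix any $\delta\in(0,1)$. For $x\in\mathcal M$ and $0<t\le1$, put
$$d_t(x)=\int_{B(x,t^\delta)}e^{-|y-x|^2/2t^2}\,d\mu(y),$$
$$\overline P_tf(x)=\frac1{d_t(x)}\int_{B(x,t^\delta)}(y-x)\,(f(y)-f(x))\,e^{-|y-x|^2/2t^2}\,d\mu(y).$$
This is the operator of [1] when $\mu$ is the volume measure of a submanifold. We write $G_tf=\overline P_tf/t^2$. Applying $G_t$ to the $n$ coordinate functions gives the columns of the matrix
$$\Sigma_t(x)=\frac1{t^2d_t(x)}\int_{B(x,t^\delta)}(y-x)(y-x)^T e^{-|y-x|^2/2t^2}\,d\mu(y).$$

### 2.1 Existence of the limit

We call a Radon measure *rectifiable* if it is a countable sum of measures $\theta\,\mathcal H^k|_S$. Here $S$ is a $k$-dimensional $C^1$ submanifold, $\theta\ge0$ is Borel, and $k\in\{0,\dots,n\}$ may vary from term to term. On such a term, a Lipschitz function $f$ has a gradient $\nabla f$ almost everywhere, namely the Riemannian gradient of $f|_S$.

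By exhaustion, every Radon measure splits uniquely as $\mu=\mu_r+\mu_u$, where $\mu_r$ is rectifiable and $\mu_u$ is singular to every $\mathcal H^k|_S$.

**Theorem 2.1.** *Let $\mu$ be any Radon measure on $\mathbb R^n$.*

*(a) For every Lipschitz function $f$, we have $\lim_{t\to0}G_tf(x)=\nabla f(x)$ at $\mu_r$-almost every $x$.*

*(b) There is a Lipschitz function $f$ such that, at $\mu_u$-almost every $x$, $G_tf(x)$ has no finite limit as $t\to0$.*

*In particular, $G_tf$ converges $\mu$-almost everywhere for every Lipschitz $f$ if and only if $\mu$ is rectifiable.*

### 2.2 Rate of convergence

We say that $G_tf$ *converges with order $\gamma$ near $x_0\in\mathcal M$* if $G_tf=b+O(t^\gamma)$ for some function $b$, uniformly on a neighborhood of $x_0$ in $\mathcal M$. We use the same words for $\Sigma_t$.

For $0<\gamma<2$, let $\Lambda^\gamma$ be the class of continuous functions whose second differences
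$$\Delta_v^2h(u)=h(u+v)-2h(u)+h(u-v)$$
are locally uniformly $O(|v|^\gamma)$. This class is $C^{0,\gamma}$ for $\gamma<1$, the Zygmund class for $\gamma=1$, and $C^{1,\gamma-1}$ for $\gamma>1$. In every case, $\Lambda^\gamma\subset C^{0,\gamma/2}$. See [19, Chapter V].

We say that $\mu$ has a *graph chart* at $x_0$ if, near $x_0$ and after a rotation, the following hold:

- $\mathcal M$ is parametrized by $X(u)=(u,\phi(u))$, where $\phi$ is $C^1$ on an open subset of $\mathbb R^k$.
- $\mu=q\,\mathcal H^k|_{\mathcal M}$, where $q$ is continuous and positive.

Put $Q=q\circ X$ and $F=f\circ X$. We call $\mu$, and then $f$, *$\gamma$-regular at $x_0$* if there is such a chart in which the conditions below hold near $x_0$. Isolated points count as regular.

| | the measure $\mu$ | the function $f$ |
|---|---|---|
| $0<\gamma<2$ | $D\phi\in\Lambda^\gamma$ and $Q\in\Lambda^\gamma$ | $\nabla F\in\Lambda^\gamma$ |
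| $\gamma=2$ | $\phi\in C^2$, the mean curvature vector is Lipschitz, and $Q\in C^{1,1}$ | $F\in C^2$ and $\Delta_{\mathcal M}f$ is Lipschitz |

Here $\Delta_{\mathcal M}$ is the Laplace–Beltrami operator. The proof below shows that the choice of chart is irrelevant.

**Theorem 2.2.** *Let $\mu$ be any Radon measure on $\mathbb R^n$, let $x_0\in\mathcal M$, and let $0<\gamma\le2$.*

*(a) $\Sigma_t$ converges with order $\gamma$ near $x_0$ if and only if $\mu$ is $\gamma$-regular at $x_0$. The limit is the orthogonal projection $\Pi$ onto the tangent space.*

*(b) Assume that $\mu$ is $\gamma$-regular at $x_0$ and that $f$ is Lipschitz. Then $G_tf$ converges with order $\gamma$ near $x_0$ if and only if $f$ is $\gamma$-regular at $x_0$. In that case, uniformly near $x_0$,*
$$\overline P_tf(x)=t^2\nabla f(x)+O(t^{2+\gamma}).$$

*(c) The error in (a) is $o(t^2)$ uniformly near $x_0$ if and only if, near $x_0$, $\mathcal M$ is an affine plane and $q$ is an affine function.*

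The case $\gamma=2$ contains (1.1), with $t^4$ in place of $t^{4\delta}$ and without the restriction $\delta>1/2$. The case $\gamma=4\delta-2$ identifies all the data for which the estimate in (1.1) holds locally uniformly.

## 3. Lipschitz functions on rough datasets

In this section, we illustrate Theorem 2.1 and derive a global form of it.

Part (a) covers unions of Lipschitz submanifolds of different dimensions, with arbitrary crossings and integrable densities. If instead $\mu=\mathcal H^s|_E$, with $0<\mathcal H^s(E)<\infty$ and $s$ not an integer, then $\mu=\mu_u$. The approximation then fails almost everywhere for a single Lipschitz function.

Smooth test functions would not suffice in part (b). There are singular measures on the line for which adjacent intervals of equal length have mass ratio tending uniformly to $1$ [7]. Their blow-ups are multiples of Lebesgue measure, so $G_tf\to f'$ for every $f\in C^1$, although $\mu=\mu_u$.

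**Proposition 3.1.** *Let $\mu$ be finite and let $f$ be $L$-Lipschitz, with $L>0$. For $0<t\le1$,*
$$\int e^{|G_tf|/4L}\,d\mu\le C_n\,\mu(\mathbb R^n).$$
*If $\mu$ is rectifiable, then $G_tf\to\nabla f$ in $L^p(\mu)$ for every $p<\infty$.*

*Proof.* We have $|G_tf|\le L\operatorname{tr}\Sigma_t$, and Jensen's inequality gives
$$e^{\operatorname{tr}\Sigma_t(x)/4}\le \frac1{d_t(x)}\int e^{-|y-x|^2/4t^2}\,d\mu(y).$$
Tile $\mathbb R^n$ by cubes $I$ of diameter $t$. For $x\in I\cap\mathcal M$, we have $d_t(x)\ge e^{-1/2}\mu(I)$. Hence, for every $y$,
$$\int\frac{e^{-|y-x|^2/4t^2}}{d_t(x)}\,d\mu(x)\le e^{1/2}\sum_Ie^{-\operatorname{dist}(y,I)^2/4t^2}\le C_n.$$
Integrating in $y$ proves the bound. The last assertion follows from Theorem 2.1(a) and uniform integrability. ∎

## 4. Algorithm Development

Let $\mu$ be a probability measure, and let $x_1,\dots,x_m$ be independent samples from it. The algorithm of [1] divides each weight by the sampling density. Since our theorems allow nonuniform measures, this division can be omitted.

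**Algorithm 1.** Given $x\in\mathcal M$ and $t$:

1. Set $c_i=e^{-|x_i-x|^2/2t^2}$ if $|x_i-x|\le t^\delta$, and $c_i=0$ otherwise.
2. Return $\widehat G=\sum_ic_i(x_i-x)(f(x_i)-f(x))\big/\big(t^2\sum_ic_i\big)$, or $0$ if all the weights vanish.

**Proposition 4.1.** *Let $f$ be $L$-Lipschitz and let $0<\lambda\le\frac12\sqrt{m\,d_t(x)}$. With probability at least $1-2/\lambda^2$,*
$$|\widehat G-G_tf(x)|\le\frac{2\lambda\,(2L+|G_tf(x)|)}{\sqrt{m\,d_t(x)}}.$$

*Proof.* Divide the numerator and denominator by $mt^2d_t(x)$. This gives $\widehat G=N/D$, with $\mathbb EN=G_tf(x)$ and $\mathbb ED=1$. Since $c_i\le1$ and $s^4e^{-s^2/2}\le4$,
$$\mathbb E|D-1|^2\le\frac1{m\,d_t(x)},\qquad \mathbb E|N-\mathbb EN|^2\le\frac{4L^2}{m\,d_t(x)}.$$
Apply Chebyshev's inequality to both. On the resulting event $D\ge1/2$, and so $|N/D-\mathbb EN|\le2|N-\mathbb EN|+2|\mathbb EN|\,|D-1|$. ∎

At almost every point of a $k$-dimensional rectifiable piece, $d_t(x)$ is comparable to $t^k$. Thus, for Lipschitz $f$, Algorithm 1 is consistent there whenever $t\to0$ and $mt^k\to\infty$. For $\gamma$-regular data, its error is $O(t^\gamma+(mt^k)^{-1/2})$ in probability.

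## 5. Conclusions

Rectifiable measures form the exact class on which the diffusion-map gradient converges almost everywhere for all Lipschitz functions. Each locally uniform rate $t^\gamma$, with $0<\gamma\le2$, is equivalent to an explicit regularity condition on the support, the density and the function. We have not studied rates that hold only almost everywhere, or kernels other than the Gaussian.

## Appendix A. Review of geometric measure theory

We use the following facts. For the first three, see [11, 15].

**(F1)** Almost every point of a Borel set is a $\mu$-density point of it, and $\liminf_{r\to0}r^{-n}\mu(B(x,r))>0$ for $\mu$-almost every $x$. If $\mu(B(x,r))\le Cr^k$ for all $x\in\mathcal M$ and all small $r$, then $\mu\le C'\mathcal H^k|_{\mathcal M}$.

**(F2)** Let $S$ be a $k$-dimensional $C^1$ submanifold, and let $\theta\,\mathcal H^k|_S$ be the part of $\mu$ that is absolutely continuous with respect to $\mathcal H^k|_S$. For $\mathcal H^k$-almost every $x\in S$, the total variation of $\mu-\theta(x)\mathcal H^k|_S$ on $B(x,r)$ is $o(r^k)$.

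**(F3)** Up to an $\mathcal H^k$-null set, a $k$-dimensional Lipschitz graph is covered by countably many $k$-dimensional $C^1$ submanifolds.

**(F4)** [10, Theorem 1.14] Let $\sigma$ be a Radon measure on $\mathbb R^k$. If every Lipschitz function $\mathbb R^k\to\mathbb R$ is differentiable $\sigma$-almost everywhere, then $\sigma$ is absolutely continuous with respect to Lebesgue measure.

We say that $\mu$ has *polynomial growth* if $\mu(B(0,R))\le CR^C$ for $R\ge1$. Since $G_tf(x)$ depends only on the data in $B(x,t^\delta)$, we may assume this, or even compact support, in every local statement.

**Lemma A.1.** *Let $\mu$ have polynomial growth, let $f$ be Lipschitz, and let $K\subset\mathcal M$ be compact. Suppose that $\mu(B(x,r))\ge cr^N$ for $x\in K$ and $r\le1$. Then replacing $B(x,t^\delta)$ by $\mathbb R^n$ changes $d_t$, $\Sigma_t$ and $G_tf$ by $O(t^j)$ for every $j$, uniformly on $K$.*

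*Such a lower bound holds with $K=\{x\}$ for $\mu$-almost every $x$. It also holds if $\operatorname{tr}\Sigma_t$ is uniformly bounded on $K$ for small $t$.*

*Proof.* The integrals over $|y-x|>t^\delta$ are $O(e^{-t^{2\delta-2}/4})$, while $d_t\ge e^{-1/2}ct^N$. This proves the first assertion. The second is contained in (F1).

For the third, suppose that $\operatorname{tr}\Sigma_t\le R^2/2$ on $K$. By Markov's inequality, once $2Rt\le t^\delta$,
$$e^{-2R^2}\mu(B(x,2Rt))\le d_t(x)\le2\mu(B(x,Rt)).$$
Iterate this doubling inequality from a fixed radius $r_0$, and use $\inf_{x\in K}\mu(B(x,r_0))>0$. ∎

One of these lower bounds is available in every situation below, so **from now on we omit the cut-off**. Then $d_t(x)$, $\Sigma_t(x)$ and $G_tf(x)$ are defined and continuous for all $t>0$ and $x\in\mathbb R^n$, and
$$t\,\partial_t\log d_t(x)=\operatorname{tr}\Sigma_t(x).\tag{A.1}$$

## Appendix B. Blow-ups of the gradient operator

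A superscript $\nu$ indicates that $\nu$ replaces $\mu$ in the definitions.

**Lemma B.1.** *Let $\nu$ have polynomial growth, with $0\in\operatorname{supp}\nu$ and $d_1^\nu(0)=1$. Suppose that $\Sigma_s^\nu(z)=A$ for all $z\in\operatorname{supp}\nu$ and all $s>0$. Then $A$ is the orthogonal projection onto a subspace $V$, and $\nu=(2\pi)^{-k/2}\mathcal H^k|_V$, where $k=\dim V$.*

*Proof.* We drop the superscript. By (A.1), $d_s(z)=c(z)s^{\operatorname{tr}A}$ on $\operatorname{supp}\nu$. The inequality $|w-z|^2\le(1+\epsilon)|w-z'|^2+C_\epsilon|z-z'|^2$ gives
$$d_s(z)\ge e^{-C_\epsilon|z-z'|^2/2s^2}\,d_{s/\sqrt{1+\epsilon}}(z').$$
Letting $s\to\infty$ and then $\epsilon\to0$, we get $c(z)\ge c(z')$ for all $z,z'\in\operatorname{supp}\nu$. Hence $c\equiv1$.

We claim that if a smooth function $\Phi$ is constant on $\operatorname{supp}\nu$, then $A\nabla\Phi=0$ there. Fix $z\in\operatorname{supp}\nu$ and put $b=\nabla\Phi(z)$. For $w\in\operatorname{supp}\nu$, we have $|\langle b,w-z\rangle|\le C|w-z|^2$. This follows from Taylor's formula if $|w-z|\le1$, and it is trivial otherwise. Therefore
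$$\langle Ab,b\rangle=\langle\Sigma_s(z)b,b\rangle\le Cs^2\,\frac{d_{2s}(z)}{d_s(z)}\longrightarrow0\qquad(s\to0).$$
Since $A$ is positive semidefinite, the claim follows.

Let $V$ be the range of $A$. The identity $\Sigma_1(0)=A$ implies $\operatorname{supp}\nu\subset V$. Thus, on $\operatorname{supp}\nu$, the vector $\nabla d_1$ lies in $V$, and it vanishes by the claim. We may now apply the claim to each $\partial_id_1$. Since $\nabla^2d_1=A-I$ on $\operatorname{supp}\nu$, we obtain $A(A-I)=0$. So $A$ is the projection onto $V$, and $d_s=s^k$ on $\operatorname{supp}\nu$.

By (F1), $\nu=\theta\,\mathcal H^k|_V$ with $\theta$ bounded. At Lebesgue points in the support, $d_s=s^k$ gives $\theta=(2\pi)^{-k/2}$. Finally, $d_1(0)=1$ forces the support to have full measure in $V$. ∎

**Lemma B.2.** *Let $\mu$ have compact support, and suppose that $\Sigma_t\to A$ uniformly on a compact set $K\subset\mathcal M$. Let $x_j\in K$, $x_j\to x$ and $r_j\to0$. Assume either that $K$ is a neighborhood of $x$ in $\mathcal M$, or that $x_j=x$ is a density point of $K$.*

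1. *$A(x)$ is the orthogonal projection onto a subspace $V(x)$, of dimension $k$ say. The measures $\mu_j=\mu(x_j+r_j\,\cdot)/d_{r_j}(x_j)$ converge weakly to $(2\pi)^{-k/2}\mathcal H^k|_{V(x)}$.*
2. *If $y_j\in K$ and $(y_j-x_j)/r_j\to z$, then $z\in V(x)$.*
3. *If $f$ is Lipschitz on $\mathbb R^n$ and $G_tf\to b$ uniformly on $K$, then $f_j(z)=(f(x_j+r_jz)-f(x_j))/r_j$ converges to $\langle b(x),z\rangle$ locally uniformly on $V(x)$.*

*Proof.* The limits $A$ and $b$ are continuous on $K$, and $\operatorname{tr}\Sigma_t\le C$ on $K$ for all $t>0$. By (A.1), $\mu_j(B(0,R))\le e^{1/2}R^C$ for $R\ge1$. Pass to a subsequence with $\mu_j\to\nu$. The growth bound lets us pass to the limit in all the Gaussian integrals below. In particular, $d_1^\nu(0)=1$.

Under either assumption, the $\mu_j$-mass of $B(0,R)\setminus(K-x_j)/r_j$ tends to $0$ for every $R$. So every point of $\operatorname{supp}\nu$ has the form $z=\lim(y_j-x_j)/r_j$ with $y_j\in K$. For any $z$ of this form and any $s>0$,
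$$\Sigma_s^\nu(z)=\lim_j\Sigma_{sr_j}(y_j)=A(x).$$
Hence $d_s^\nu(z)=d_1^\nu(z)s^{\operatorname{tr}A(x)}$. This forces $z\in\operatorname{supp}\nu$, since otherwise $d_s^\nu(z)$ would decay faster than every power of $s$. In particular, $0\in\operatorname{supp}\nu$. Lemma B.1 now gives 1 and 2.

For 3, pass to a further subsequence with $f_j\to h$ locally uniformly on $\mathbb R^n$. As above, $G_s^\nu h(z)=b(x)$ for all $z\in V(x)$ and $s>0$. On $V(x)$, the function $G_s^\nu h$ is the gradient of the convolution of $h|_{V(x)}$ with the Gaussian of variance $s^2$. Letting $s\to0$ and using $h(0)=0$, we get $h(z)=\langle b(x),z\rangle$ on $V(x)$. None of the limits in the statement depends on the subsequence. ∎

*Proof of Theorem 2.1.* (a) Let $S$ and $\theta$ be as in (F2). Take a point $x\in S$ at which (F2) holds and $f|_S$ is differentiable. This includes $\mathcal H^k$-almost every point of $S$.

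The measures $t^{-k}\mu(x+t\,\cdot)$ converge weakly to $\theta(x)\mathcal H^k|_{T_xS}$, with uniform polynomial growth. The functions $(f(x+tz)-f(x))/t$ are uniformly Lipschitz, and they converge to $\langle\nabla f(x),z\rangle$ on $T_xS$. Therefore
$$t^{-k}d_t(x)\to(2\pi)^{k/2}\theta(x).\tag{B.1}$$
If $\theta(x)>0$, it also follows that $G_tf(x)\to\mathbb E[Z\langle\nabla f(x),Z\rangle]=\nabla f(x)$, where $Z$ is a standard Gaussian vector in $T_xS$.

(b) Let $E\subset\mathcal M$ be a bounded Borel set with $\mu(E)>0$ and $\mu_r(E)=0$. We first show that, for some Lipschitz $f$, $G_tf$ diverges on a subset of $E$ of positive measure. Suppose not. We may assume that $\mu$ has compact support.

By Egorov's theorem, $\Sigma_t\to A$ uniformly on a compact set $K\subset E$ of positive measure. By Lemma B.2, at each density point $x$ of $K$ the matrix $A(x)$ is a projection, and
$$|(I-A(x))(y-x)|=o(|y-x|)\qquad(y\to x,\ y\in K).$$
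Hence there are a compact set $K'\subset K$ of positive measure and an orthogonal projection $\pi$, onto a $k$-dimensional subspace $V$, such that
$$\|A(x)-\pi\|\le\tfrac14,\qquad|(I-\pi)(y-x)|\le\tfrac12|y-x|\qquad(x,y\in K').$$
Thus $K'$ lies in a Lipschitz graph $\Gamma$ over $V$. We have $k\ge1$, because $\mu$ has no atoms in $E$.

Let $h:V\to\mathbb R$ be Lipschitz, and put $f=h\circ\pi$. By assumption and Egorov's theorem, almost all of $K'$ is covered by countably many compact subsets on which $G_tf$ converges uniformly. Part 3 of Lemma B.2 shows that, for almost every $x\in K'$, the restriction of $f$ to $x+V(x)$ is differentiable at $x$. Since $\pi:V(x)\to V$ is an isomorphism, $h$ is differentiable at $\pi x$.

As $h$ was arbitrary, (F4) shows that $\pi_\#(\mu|_{K'})$ is absolutely continuous on $V$. Since $\pi$ maps $\mathcal H^k$-null sets to null sets, $\mu|_{K'}\ll\mathcal H^k|_\Gamma$. By (F3), this contradicts $\mu|_{K'}=\mu_u|_{K'}\ne0$.

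It remains to find a single function. Choose $1$-Lipschitz functions $f_1,f_2,\dots$, vanishing at $0$, for which the union of the divergence sets has maximal mass with respect to a finite measure equivalent to $\mu_u$. By what we have proved, this union has full $\mu_u$-measure.

Put $f=\sum_j2^{-j}a_jf_j$, where the $a_j$ are independent and uniform on $[0,1]$. If $G_tf_j(x)$ diverges and the other coefficients are fixed, then $G_tf(x)$ converges for at most one value of $a_j$. By Fubini's theorem, almost every choice of the coefficients gives a function as required. ∎

## Appendix C. Expansion of the gradient operator

We work in a graph chart with $k\ge1$ and $x_0=X(u_0)$. Replace $\phi$, $F$ and $Q$ by $\chi\phi$, $\chi F$ and $\chi Q+1-\chi$, where $0\le\chi\le1$ is a smooth cut-off equal to $1$ near $u_0$. By Lemma A.1, this has a negligible effect near $x_0$.

We may therefore assume that these functions are defined on $\mathbb R^k$, that $Q$ is bounded above and below, and that their known Hölder or $C^2$ bounds are global. We repeat this reduction whenever we gain regularity. All estimates are uniform for $u$ near $u_0$.

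At $x=X(u)$, put
$$J=DX(u),\qquad g=J^TJ,\qquad \Pi=Jg^{-1}J^T,\qquad p=\nabla F(u),$$
so that $\nabla f=Jg^{-1}p$. Let $Z$ be a centered Gaussian vector in $\mathbb R^k$ with covariance $g(u)^{-1}$ and density $\kappa(u,z)$. Define
$$W_th(u)=\mathbb E\,h(u+tZ),\qquad R_th=W_th-h,$$
$$Y_t=R_t(DX),\qquad T_t=\frac{\mathbb E[(ZZ^T-g^{-1})\,Q(u+tZ)]}{Q(u)}.$$

**Lemma C.1.** *Let $0<\alpha\le1$ and $D\phi\in C^{0,\alpha}$.*

1. *We have $d_t(x)=(2\pi)^{k/2}t^k\,(W_tQ+O(t^\alpha))$. If $Q\in C^{0,\alpha}$, then $O(t^\alpha)$ can be replaced by $O(t^{2\alpha})$.*
2. *If $Q\in C^{0,\alpha}$ and $F$ is Lipschitz, then $G_tf=Jg^{-1}W_t\nabla F+O(t^\alpha)$.*
3. *If $Q$ and $\nabla F$ are in $C^{0,\alpha}$, then*
$$G_tf-\nabla f=(I-\Pi)Y_tg^{-1}p+Jg^{-1}(R_t\nabla F-Y_t^T\nabla f)+JT_tp+O(t^{2\alpha}).\tag{C.1}$$

*Proof.* Substitute $y=X(u+tz)$, and write $y-x=t(Jz+\xi(z))$. Then $D\xi(z)=DX(u+tz)-J$, and $|\xi|+|D\xi|\le Ct^\alpha(1+|z|)^2$. Put
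$$a=g^{-1}J^T\xi,\qquad \zeta=\operatorname{div}a-\langle gz,a\rangle.$$
Taylor's formula gives
$$\sqrt{\det g(u+tz)/\det g(u)}=1+\operatorname{div}a+O(|D\xi|^2).$$
The first $k$ coordinates of $\xi$ vanish, so $|Jz+s\xi|\ge|z|$ for every $s$. Hence
$$e^{-|Jz+\xi|^2/2}=e^{-|Jz|^2/2}(1-\langle gz,a\rangle)+O\big(t^{2\alpha}(1+|z|)^Ce^{-|z|^2/2}\big).$$
Consequently, the measure $e^{-|y-x|^2/2t^2}d\mu(y)$ becomes
$$(2\pi)^{k/2}t^k\Big[Q(u+tz)(1+\zeta(z))\,\kappa(u,z)+O\big(t^{2\alpha}(1+|z|)^Ce^{-|z|^2/2}\big)\Big]dz.$$

For locally Lipschitz $\Phi$ whose gradient grows polynomially, integration by parts gives
$$\mathbb E[Z\,\Phi]=g^{-1}\mathbb E\nabla\Phi,\qquad\mathbb E[\zeta\,\Phi]=-\mathbb E\langle a,\nabla\Phi\rangle.\tag{C.2}$$
In particular, $\mathbb E\zeta=0$, which proves 1. Under the assumptions of 2, we have
$$G_tf=t^{-1}\mathbb E[JZ\,(F(u+tZ)-F(u))]+O(t^\alpha),$$
and (C.2) gives the result.

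For 3, write $f(y)-f(x)=t(\langle p,z\rangle+\eta(z))$ and $\rho(z)=Q(u+tz)/Q(u)-1$. Each of $\xi,\eta,\rho,\zeta$ is bounded by $Ct^\alpha(1+|z|)^C$. Dividing by $d_t$ and keeping the terms linear in these functions, we find
$$G_tf=Jg^{-1}p+\mathbb E[\xi Z^T]p+J\,\mathbb E[Z\eta]+J\,\mathbb E[(ZZ^T-g^{-1})(\rho+\zeta)]p+O(t^{2\alpha}).$$
The function $\rho$ contributes $JT_tp$. By (C.2),
$$\mathbb E[\xi Z^T]=Y_tg^{-1},\qquad\mathbb E[Z\eta]=g^{-1}R_t\nabla F,$$
$$\mathbb E[(ZZ^T-g^{-1})\zeta]=-\mathbb E[aZ^T+Za^T]=-g^{-1}(J^TY_t+Y_t^TJ)g^{-1}.$$
Adding these terms gives (C.1). ∎

Suppose that $D\phi,Q\in C^{0,\alpha}$. Applying (C.1) to the coordinate functions gives
$$\Sigma_t-\Pi=(I-\Pi)Y_tg^{-1}J^T+Jg^{-1}Y_t^T(I-\Pi)+JT_tJ^T+O(t^{2\alpha}).$$
The three terms occupy different blocks of the splitting into tangent and normal spaces. The columns of $Y_t$ lie in $\{0\}\times\mathbb R^{n-k}$, and
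$$(-D\phi,\ I)\,(I-\Pi)\begin{pmatrix}0\\ w\end{pmatrix}=w\qquad(w\in\mathbb R^{n-k}).\tag{C.3}$$
It follows that
$$\Sigma_t-\Pi=O(t^{2\alpha})\iff R_tD\phi=O(t^{2\alpha})\ \text{ and }\ T_t=O(t^{2\alpha}).\tag{C.4}$$
When these conditions hold and $\nabla F\in C^{0,\alpha}$, Eq. (C.1) reduces to
$$G_tf-\nabla f=Jg^{-1}R_t\nabla F+O(t^{2\alpha}).\tag{C.5}$$

The next two lemmas recover regularity from bounds on $R_t$ and $T_t$.

**Lemma C.2.** *Let $0<\alpha<1$, $D\phi\in C^{0,\alpha}$ and $\beta\in\{0,\alpha\}$. Let $h$ be continuous and bounded, with $|h(u)-h(u')|\le C|u-u'|^\beta$. If $R_th=O(t^{\alpha+\beta})$ near $u_0$, then $h\in\Lambda^{\alpha+\beta}$ near $u_0$.*

*Proof.* Put $\tau=\alpha+\beta<2$. For a smooth cut-off $\chi$ with small support,
$$R_t(\chi h)=\chi R_th+hR_t\chi+\mathbb E\big[(\chi(u+tZ)-\chi(u))(h(u+tZ)-h(u))\big].$$
The three terms are $O(t^\tau)$, $O(t^2)$ and $O(t^{1+\beta})$. So we may assume that $|R_th|\le Ct^\tau$ on all of $\mathbb R^k$ for $t\le1$.

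Let $\omega(s)=\sup_{u,\,|v|\le s}|\Delta_v^2h(u)|$. Recall that $\omega(\lambda s)\le(1+\lambda)^2\omega(s)$. Fix $u_1$, and put $\kappa_t(v)=t^{-k}\kappa(u_1,v/t)$.

For $|u-u_1|\le t$, the probability densities $\kappa(u,\cdot)$ and $\kappa(u_1,\cdot)$ differ by at most $Ct^\alpha e^{-|z|^2/4}$. Subtracting the constant $h(u)$ under the integral, we get $|W_th(u)-\kappa_t*h(u)|\le Ct^{\alpha+\beta}$. Hence
$$|h-\kappa_t*h|\le Ct^\tau\quad\text{on }B(u_1,t).$$
Since $\nabla^2\kappa_t$ is even and has integral zero,
$$|\nabla^2(\kappa_t*h)(u)|=\frac12\Big|\int\nabla^2\kappa_t(v)\,\Delta_v^2h(u)\,dv\Big|\le Ct^{-2}\omega(t).$$
The constants do not depend on $u_1$. These two bounds give
$$\omega(\lambda t)\le Ct^\tau+C\lambda^2\omega(t)\qquad(0<\lambda,t\le1).$$
Choose $\lambda<1$ with $C\lambda^2\le\lambda^\tau/2$. The numbers $b_j=\lambda^{-j\tau}\omega(\lambda^j)$ satisfy $b_{j+1}\le C\lambda^{-\tau}+b_j/2$, so they are bounded. Thus $\omega(s)=O(s^\tau)$. ∎

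**Lemma C.3.** *Let $\phi,F\in C^2$ and $Q\in C^1$. Put $\mathcal LF=\sum g^{ij}\partial_{ij}F$, where $(g^{ij})=g^{-1}$. Near $u_0$, the following hold.*

1. *$R_t\nabla F=O(t^2)$ if and only if $\mathcal LF$ is Lipschitz.*
2. *$T_t=O(t^2)$ if and only if $Q\in C^{1,1}$, and $T_t=o(t^2)$ if and only if $Q$ is affine.*

*Proof.* We first show that, for bounded continuous $h$,
$$t^{-1}\mathbb E[gZ\,h(u+tZ)]\longrightarrow\nabla h\quad\text{in distributions}.\tag{C.6}$$
For a test function $\psi$, put $\Psi(u,z)=\psi(u)\,g(u)z\,\kappa(u,z)$. This function is $C^1$ in $u$ and odd in $z$. So the pairing of the left side of (C.6) with $\psi$ equals
$$\iint h(u)\,\frac{\Psi(u-tz,z)-\Psi(u,z)}t\,dz\,du.$$
This tends to
$$-\int h(u)\sum_j\partial_{u_j}\Big(\int z_j\Psi(u,z)\,dz\Big)du=-\int h\,\nabla\psi,$$
which proves (C.6).

For 1, we have $R_t\nabla F=\int_0^t\mathbb E[\nabla^2F(u+sZ)Z]\,ds$. Moreover,
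$$\mathbb E[\nabla^2F(u+sZ)Z]=\mathbb E\Big[gZ\sum g^{ij}(u)\,\partial_{ij}F(u+sZ)\Big].$$
Indeed, for smooth $F$ both sides equal $s\sum g^{ij}(u)\,\mathbb E\nabla\partial_{ij}F(u+sZ)$ by (C.2), and the general case follows by mollification. Replacing $g^{ij}(u)$ by $g^{ij}(u+sZ)$ costs $O(s)$. Therefore
$$R_t\nabla F=\int_0^t\mathbb E[gZ\,\mathcal LF(u+sZ)]\,ds+O(t^2).$$
If $\mathcal LF$ is Lipschitz, the integral is $O(t^2)$, because $\mathbb EZ=0$. Conversely, by (C.6), the integral divided by $t^2$ tends to $\frac12\nabla\mathcal LF$ in distributions. If it stays bounded, then $\mathcal LF$ is Lipschitz.

For 2, Eq. (C.2) gives
$$t^{-2}Q\,gT_tg=t^{-1}\mathbb E[gZ\,\nabla Q(u+tZ)^T].$$
The right side is bounded if $\nabla Q$ is Lipschitz, and it tends to $0$ uniformly if $\nabla Q$ is locally constant. By (C.6), it converges to $\nabla^2Q$ in distributions, which gives both converses. ∎

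To express Lemma C.3 geometrically, note that $\mathcal LX=(0,\mathcal L\phi)$. The mean curvature vector is $(I-\Pi)\mathcal LX$, and
$$\Delta_{\mathcal M}f=\mathcal LF-\langle\mathcal LX,\nabla f\rangle.$$
For $\phi\in C^2$, Eq. (C.3) shows that the mean curvature vector is Lipschitz exactly when $\mathcal L\phi$ is. In that case, for $F\in C^2$, the function $\Delta_{\mathcal M}f$ is Lipschitz exactly when $\mathcal LF$ is.

*Proof of Theorem 2.2.* Put $\alpha=\gamma/2$. The statements are trivial at isolated points.

**Sufficiency in (a) and (b).** Let $\gamma<2$. The assumptions give $D\phi,Q\in C^{0,\alpha}$, and in (b) also $\nabla F\in C^{0,\alpha}$. By the symmetry of $Z$,
$$R_th=\tfrac12\mathbb E\,\Delta^2_{tZ}h,\qquad Q\,T_t=\tfrac12\mathbb E[(ZZ^T-g^{-1})\Delta_{tZ}^2Q].$$
Thus $R_tD\phi$, $T_t$ and, in (b), $R_t\nabla F$ are $O(t^\gamma)$. For $\gamma=2$, the same bounds follow from Lemma C.3, applied to $F$ and to the components of $\phi$. Now use (C.4) and (C.5).

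**Necessity in (a).** Suppose that $\Sigma_t=A+O(t^\gamma)$ on a compact neighborhood of $x_0$ in $\mathcal M$. By Lemma A.1, this remains true without the cut-off. Assume first that $\gamma<2$.

*Step 1: $\mathcal M$ is a $C^1$ graph.* By Lemma B.2, near $x_0$ the matrices $A(x)$ form a continuous field of projections. Their rank $k$ is therefore constant. Part 2 of that lemma shows that every limit of secant directions
$$\frac{y_j-x_j}{|y_j-x_j|},\qquad x_j,y_j\in\mathcal M,\quad x_j,y_j\to x,$$
lies in $V(x)$. Put $\pi=A(x_0)$. For small $r$, the set $N=\mathcal M\cap B(x_0,r)$ is thus the graph of a Lipschitz function $\phi$ over the compact set $\pi N\subset V(x_0)$. If $k=0$, then $x_0$ is isolated, so let $k\ge1$.

Suppose that $\pi x_0$ is not an interior point of $\pi N$. Take $u_j\in V(x_0)\setminus\pi N$ with $u_j\to\pi x_0$, and choose $x_j\in N$ minimizing $r_j=|\pi x_j-u_j|$. Then $r_j\to0$ and $x_j\to x_0$. Along a subsequence, $(u_j-\pi x_j)/r_j\to v\in V(x_0)$. The limit of the measures $\mu_j$ then vanishes on $\{z:|\pi z-v|<1\}$. This contradicts part 1 of Lemma B.2.

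So $\phi$ is defined on a neighborhood of $\pi x_0$. The statement about secants shows that $\phi$ is differentiable, with tangent spaces $V(x)$. Since these vary continuously, $\phi\in C^1$ and $A=\Pi$. The remaining steps apply to any $C^1$ graph representation of $\mathcal M$ near $x_0$.

*Step 2: the density is continuous and positive.* By (A.1), $t\,\partial_t\log(t^{-k}d_t)=O(t^\gamma)$. Integrating gives a continuous positive function $q$ such that
$$d_t(x)=(2\pi)^{k/2}t^k\,(q(x)+O(t^\gamma)).\tag{C.7}$$
In particular, $\mu(B(x,t))\le Ct^k$. By (F1) and (B.1), $\mu=q\,\mathcal H^k|_{\mathcal M}$ near $x_0$.

*Step 3: $D\phi\in C^{0,\alpha}$.* We have $\operatorname{tr}((I-\Pi)\Sigma_t)=O(t^{2\alpha})$. By (C.3) and Step 2, this implies
$$\int_{|v|\le2t}|\phi(u+v)-\phi(u)-D\phi(u)v|^2\,dv\le Ct^{k+2+2\alpha}.$$
Let $|u-u'|=t$. The affine Taylor polynomials of $\phi$ at $u$ and at $u'$ are both within $Ct^{1+\alpha}$ of $\phi$, in root mean square over $B(u,t)$. Their slopes therefore differ by at most $Ct^\alpha$.

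*Step 4: the exponent doubles.* Comparing (C.7) with part 1 of Lemma C.1 gives $R_tQ=O(t^\alpha)$. By Lemma C.2 with $\beta=0$, we get $Q\in C^{0,\alpha}$. The same comparison now gives $R_tQ=O(t^{2\alpha})$, and (C.4) gives $R_tD\phi=O(t^{2\alpha})$. By Lemma C.2 with $\beta=\alpha$, both $Q$ and $D\phi$ belong to $\Lambda^\gamma$.

If $\gamma=2$, the case $\gamma=3/2$ gives $\phi\in C^2$ and $Q\in C^1$. Then (C.4) with $\alpha=1$, together with Lemma C.3, shows that $\mu$ is $2$-regular.

**Necessity in (b).** Let $\gamma<2$, and suppose that $G_tf=b+O(t^\gamma)$ near $x_0$. The function $b$ is continuous, being a uniform limit of continuous functions. Part 2 of Lemma C.1 gives
$$W_t\nabla F=J^Tb+O(t^\alpha).$$
At Lebesgue points, $W_t\nabla F\to\nabla F$. Hence $\nabla F=J^Tb$ almost everywhere, so $F\in C^1$ and $R_t\nabla F=O(t^\alpha)$.

By Lemma C.2 with $\beta=0$, we get $\nabla F\in C^{0,\alpha}$. Now (C.5) shows that $b=\nabla f$ and $R_t\nabla F=O(t^\gamma)$. Lemma C.2 with $\beta=\alpha$ yields $\nabla F\in\Lambda^\gamma$.

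If $\gamma=2$, the case $\gamma=3/2$ gives $F\in C^2$. Then (C.5) with $\alpha=1$, together with Lemma C.3, shows that $f$ is $2$-regular.

**Part (c).** Suppose that the error is $o(t^2)$. By (a), $\phi\in C^2$. Let $\mathrm{II}$ be the second fundamental form. Taylor's formula and dominated convergence give, at each point near $x_0$,
$$\operatorname{tr}((I-\Pi)\Sigma_t)=\frac{t^2}4\,\mathbb E\,|\mathrm{II}(JZ,JZ)|^2+o(t^2).$$
So $\mathrm{II}=0$, and $\mathcal M$ is an affine plane near $x_0$.

On an affine plane we may take $\phi=0$, and then the definitions give exactly
$$\Sigma_t-\Pi=\frac{Q}{W_tQ}\,JT_tJ^T.$$
By part 2 of Lemma C.3, this is $o(t^2)$ near $u_0$ if and only if $Q$ is affine near $u_0$. ∎
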